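# When Does Quartic Width Suffice for Training Deep ReLU Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks trained by gradient descent (GD) or stochastic gradient descent (SGD) compete with the neural tangent random feature class of radius $R$ at width $\tilde\Omega(L^{22}R^8)$, where $L$ is the depth (Chen et al., 2021). Later work lowered the power of $L$ but kept the eighth power of $R$. We prove a width condition that adapts to the number of nearby inputs with opposite labels. When the classes are a constant distance apart, width $\tilde\Omega(L^{14}R^4)$ suffices at every depth $L\ge3$. The same width suffices for arbitrary labels when the inputs have logarithmically large intrinsic dimension. The network, initialization and algorithms are unchanged, as are the orders of the GD iteration count and the SGD sample complexity. The proof bounds an average of the linearization errors by the gradient that the same examples generate.

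## 1 Introduction

Near a Gaussian initialization, a wide network is close to a model that is linear in its weights (Jacot et al., 2018). This observation led to convergence proofs for deep networks (Allen-Zhu et al., 2019; Zou et al., 2020) and to learning guarantees relative to the neural tangent random feature (NTRF) class (Cao and Gu, 2019). The widths in these results are polynomial in the sample size $n$.

For the logistic loss, the complexity of the target can replace $n$. Ji and Telgarsky (2020) showed that two-layer ReLU networks of width $\tilde\Omega(\gamma^{-8})$ learn data with neural tangent margin $\gamma$. Chen et al. (2021) obtained width $\tilde\Omega(L^{22}R^8)$ for deep networks, where margin $\gamma$ corresponds to NTRF radius $R=\tilde O(1/\gamma)$. Li et al. (2025) reduced the width needed for optimization to $\tilde\Omega(L^{16}\gamma^{-8})$, with a symmetric initialization and a fixed output layer.

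Smaller exponents are available for two layers. Taheri and Thrampoulidis (2024) obtain $\gamma^{-4}$ for smooth activations. Munteanu et al. (2022) obtain $\gamma^{-2}$ with a coupled initialization, and Telgarsky (2023) gives $\gamma^{-2}$ with a different scaling and margin condition. To our knowledge, eight is the best previous exponent for deep ReLU networks competing with the NTRF class, even when the classes are well separated.

That exponent comes from a linearization error of order $R^{4/3}m^{-1/6}$, which arises when the weights move so as to flip the neurons closest to their threshold at one input. We exploit the fact that distant inputs are vulnerable at different neurons. The average error can therefore be large only if much of the loss sits on small clusters of inputs. A cluster with a single label produces a large gradient, and this gradient pays for the error. Our contributions are the following.

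- For GD, we prove a width condition that is quartic in $R$ when few nearby inputs have opposite labels (Theorem 3.4).
- For SGD, we prove a test error bound with an $O(1/n)$ statistical term at the same width (Theorem 3.5).
- We evaluate the condition for separated classes, for NTRF-separable data, and for arbitrary labels (Section 4). For NTRF-separable data it ranges from $\gamma^{-4}$ to the known $\gamma^{-8}$ as the classes approach each other.

**Table 1.** Sufficient widths for deep networks, at fixed confidence and up to logarithms. The target loss is of order $\epsilon$.

| | Data | Activation | Algorithm | Width |
|---|---|---|---|---|
| Taheri et al. (2025) | margin $\gamma$ | smooth | GD | $\gamma^{-(6L+4)}$ at fixed $L$ |
| Chen et al. (2021) | margin $\gamma$ | ReLU | GD, SGD | $L^{22}\gamma^{-8}$ |
| Li et al. (2025) | margin $\gamma$ | ReLU | GD | $L^{16}\gamma^{-8}$ |
| **This paper** | margin $\gamma$, constant class distance | ReLU | GD, SGD | $L^{14}\gamma^{-4}$ |
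| Chen et al. (2021) | any | ReLU | GD, SGD | $L^{22}R^8$ |
| **This paper** | any labels, intrinsic dimension $p$ | ReLU | GD, SGD | $L^{14}R^4(R/\epsilon)^{4/(p+1)}$ |

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a collection of weights $V=(V_1,\dots,V_L)$, we set $\|V\|^2=\sum_l\|V_l\|_F^2$. The restriction of a vector $v$ to an index set $I$ is $v_I$. The letters $C,c$ denote large and small positive absolute constants that may change between lines. The symbols $\tilde O,\tilde\Omega$ hide powers of logarithms of the parameters, including $n$, $1/\epsilon$ and $1/\delta$. Throughout,
$$\lambda=\log(mn/\delta),\qquad \bar\lambda=\log\big(mn/(\delta\epsilon)\big),\qquad \nu=\sqrt{\lambda/m}.$$

## 2 Preliminaries on learning neural networks

We use the setting of Chen et al. (2021), with $L\ge3$.

**Neural network function.** Let $\sigma(z)=\max\{z,0\}$ and
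$$f_W(x)=\sqrt m\,g_W(x),\qquad g_W(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots).$$
Here $W_1\in\mathbb R^{m\times d}$, $W_L\in\mathbb R^{1\times m}$, and the other matrices are $m\times m$. Gradients are computed by the chain rule with $\sigma'(0)=0$. Along any segment in weight space, $g_W(x)$ is continuous and piecewise polynomial, and this rule gives its derivative at all but finitely many points.

**Loss function.** For a sample $S=\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$, put $\ell(z)=\log(1+e^{-z})$ and $L_S(W)=n^{-1}\sum_i\ell(y_if_W(x_i))$. The test error under a distribution $\mathcal D$ is $L^{0-1}_{\mathcal D}(W)=\mathbb P_{\mathcal D}(yf_W(x)\le0)$.

**Algorithms.** The entries of $W^{(0)}$ are independent, with law $N(0,2/m)$ in the hidden layers and $N(0,1/m)$ in the output layer. GD sets $W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})$. SGD makes one pass over an i.i.d. sample from $\mathcal D$, using example $t+1$ at step $t$. All layers are trained.

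## 3 Main theory

**Assumption 3.1.** All inputs have unit norm, and the sample is independent of $W^{(0)}$.

This assumption is in force throughout.

**Definition 3.2 (NTRF class; Cao and Gu, 2019).** The class $\mathcal F(W^{(0)},R)$ consists of the functions
$$F(x)=f_{W^{(0)}}(x)+\langle\nabla f_{W^{(0)}}(x),V\rangle,\qquad \max_l\|V_l\|_F\le Rm^{-1/2}.$$
We write $\epsilon_{\rm NTRF}$ for the minimum of $n^{-1}\sum_i\ell(y_iF(x_i))$ over this class.

**Definition 3.3 (Conflict rate).** An ordered pair $(i,i')$ is a *conflict at scale $\phi$* if $y_i\ne y_{i'}$ and $\|x_i-x_{i'}\|<\phi$. The conflict rate $q_S(\phi)$ is the number of such pairs divided by $n^2$.

Let $R\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1/2)$, $\phi\in(0,1/(4L)]$ and $q\ge0$. Both theorems use the condition
$$m\ \ge\ C\,L^{12}R^4\left(\frac1\phi+\frac{LR^2q}{\epsilon^2}\right)^{2}\bar\lambda^{28}.\tag{3.1}$$
The algorithms do not use $\phi$ or $q$, so these may be chosen to make (3.1) as weak as possible.

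### 3.1 Gradient descent

**Theorem 3.4.** Suppose that $q_S(\phi)\le q$ and that (3.1) holds. Run GD with $\eta=c/(Lm)$ for $T=\lceil L^2R^2/(c\epsilon)\rceil$ steps. With probability at least $1-\delta$, if $\epsilon_{\rm NTRF}\le\epsilon$, then
$$\frac1T\sum_{t=0}^{T-1}L_S(W^{(t)})\le2\epsilon,\qquad \max_{t\le T}\|W^{(t)}-W^{(0)}\|\le5R\sqrt{L/m}.$$
The event of probability $1-\delta$ does not depend on $R$ or $\epsilon$.

In particular, one may take $\epsilon=\epsilon_{\rm NTRF}$ whenever this value is at most one and satisfies (3.1). Theorem 3.3 of Chen et al. (2021) gives loss $3\epsilon_{\rm NTRF}$ at width $\tilde\Omega(L^{22}R^8)$, with the same orders of $\eta$ and $T$. When $q_S(\phi)=0$, Theorem 3.4 requires width $\tilde\Omega(L^{12}R^4\phi^{-2})$.

The gain is in the polynomial factors, and we have not optimized the logarithms. On data with many conflicts at very small scales, the earlier condition can be the better one.

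### 3.2 Stochastic gradient descent

**Theorem 3.5.** Suppose that (3.1) holds, and run SGD with $\eta=m^{-1}\min\{c/L,\ LR^2/(n\epsilon)\}$. With probability at least $1-\delta$ over the sample and the initialization, if $\epsilon_{\rm NTRF}\le\epsilon$ and $q_S(\phi)\le q$, then
$$\frac1n\sum_{t=0}^{n-1}L^{0-1}_{\mathcal D}(W^{(t)})\le6\epsilon+C\,\frac{L^2R^2+\log(1/\delta)}n.$$

Up to constants, this is the error bound in Theorem 3.5 of Chen et al. (2021), now at width (3.1).

## 4 Discussion on the conflict rate

We evaluate (3.1) under three kinds of data assumptions.

### 4.1 Separated classes

The first assumption is due to Zou et al. (2020). It is also Assumption 4.5 of Chen et al. (2021), who take $\phi_0$ to be a constant. It places no restriction on distances within a class.

**Assumption 4.1.** Whenever $y_i\ne y_{i'}$, we have $\|x_i-x_{i'}\|\ge\phi_0$.

**Proposition 4.2.** Under Assumption 4.1, the conclusions of Theorems 3.4 and 3.5 hold at width
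$$m=\tilde\Omega\big(L^{12}(L+\phi_0^{-1})^2R^4\big).$$

### 4.2 Data separability by neural tangent random features

**Assumption 4.3.** For some $\gamma\in(0,1]$ and some $U$ with $\|U\|=1$, every example satisfies $y_i\langle\nabla f_{W^{(0)}}(x_i),U\rangle\ge\sqrt m\,\gamma$.

**Proposition 4.4.** Each of the following holds with probability at least $1-\delta$.

(a) Let Assumption 4.1 hold and $m=\tilde\Omega(L^{12}(L+\phi_0^{-1})^2\gamma^{-4})$. If Assumption 4.3 holds, then GD reaches loss $2\epsilon$ within $\tilde O(L^2\gamma^{-2}\epsilon^{-1})$ steps, and SGD has average test error at most $6\epsilon+\tilde O(L^2\gamma^{-2}n^{-1})$.

(b) Let $\phi_*=c\gamma^2L^{-11/2}\lambda^{-3/2}$ and $m\ge CL^2\lambda^2\phi_*^{-2}$. If Assumption 4.3 holds, then $q_S(\phi_*)=0$.

By (b), a margin already forces some separation. Taking $\phi=\phi_*$ in (3.1) recovers width $\tilde\Omega(\mathrm{poly}(L)\gamma^{-8})$ with no further assumption. At fixed depth and up to logarithms, our bound improves on $\gamma^{-8}$ as soon as the class distance is of larger order than $\gamma^2$.

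### 4.3 Arbitrary labels

Conflicts are also rare when the inputs are spread out, however noisy the labels are.

**Assumption 4.5.** The sample is i.i.d. For some $a,p\ge1$, two independent inputs satisfy $\mathbb P(\|x-x'\|<t)\le(at)^p$ for all $t>0$.

For example, any density bounded by $a^{d-1}$ relative to the uniform measure on the sphere satisfies this with $p=d-1$.

**Proposition 4.6.** Under Assumption 4.5, the conclusions of Theorems 3.4 and 3.5 hold with probability at least $1-2\delta$, without any condition on $q_S$, at width
$$m=\tilde\Omega\Big(a^2L^{14}R^4\big(R^2/(\delta\epsilon^2)\big)^{2/(p+1)}\Big).$$

The exponent of $R$ is $4+4/(p+1)\le6$. If $p\ge\log(R/(\delta\epsilon))$, the width is $\tilde\Omega(a^2L^{14}R^4)$.

## 5 Proof sketch of the main theory

### 5.1 A key technical lemma

At initialization, write $g_0=g_{W^{(0)}}$, $h_0=x$, $z_l=W_l^{(0)}h_{l-1}$, $h_l=\sigma(z_l)$ and $D_l=\operatorname{diag}(\mathbf 1\{z_l>0\})$. For $1\le k<l\le L$, let
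$$J_{l,k}=W_l^{(0)}D_{l-1}\cdots D_{k+1}W_{k+1}^{(0)},\qquad M_{l,k}=J_{l,k}D_k,$$
and let $M_{l,l}$ be the identity. The first-order response of $z_l$ to a weight change $V$ is
$$\Lambda_l(x;V)=\sum_{k\le l}M_{l,k}V_kh_{k-1}.$$

**Definition 5.1.** A *$\tau$-envelope* is a set
$$\mathcal K=\big\{V:\ \|V\|\le\tau,\ \ |\Lambda_{l,j}(x_i;V)|\le r_{l,j}+L\nu\tau\ \text{ for all }i\le n,\ j\le m,\ l<L\big\},$$
where $r_l\in\mathbb R_+^m$ and $\|r_l\|\le\sqrt L\tau$. A set is *$\tau$-dominated* if some $\tau$-envelope contains it.

An envelope gives each neuron one displacement bound, valid for all inputs. It is convex and symmetric. We measure its linearization error at $x_i$ by
$$e_i(\mathcal K)=\sup_{\Delta,V\in\mathcal K}\big|\langle\nabla g_{W^{(0)}+\Delta}(x_i)-\nabla g_0(x_i),V\rangle\big|.$$
For $\alpha\in\mathbb R_+^n$, put
$$A=\sum_i\alpha_i,\qquad G=\Big\|\sum_i\alpha_iy_i\nabla g_0(x_i)\Big\|,\qquad\Gamma=\sum_{\text{conflicts }(i,i')}\alpha_i\alpha_{i'}.$$

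**Lemma 5.2.** Let $m\ge CL^2\lambda^2\phi^{-2}$ and $\tau_0=cL^{-11/2}\lambda^{-3/2}$. With probability at least $1-\delta/2$, the following hold.

(a) For all $i$, $|f_{W^{(0)}}(x_i)|\le C\sqrt\lambda$. Also $\|\nabla g_W(x_i)\|\le C\sqrt L$ whenever $\|W-W^{(0)}\|\le\tau_0$.

(b) Every singleton $\{V\}$ is $C\|V\|$-dominated.

(c) For every $\kappa\in(0,1]$, every $\tau$-envelope $\mathcal K$ with $m^{-1/2}\le\tau\le\kappa^2\phi\tau_0$, and every $\alpha\in\mathbb R_+^n$,
$$\sum_i\alpha_ie_i(\mathcal K)\le C\lambda^2\tau\left[\Big(\frac{L^5\tau}{\kappa^2\phi}+\frac{L^{3/2}}{m^{1/4}}\Big)A+\kappa G+\kappa\sqrt{\phi\Gamma}\right].$$

A pointwise estimate would give order $\tau^{4/3}A$. Part (c) replaces this by a second-order term, a sampling term, and small multiples of the gradient and conflict terms.

Two earlier ideas are related. Zou et al. (2020) use class separation to prove gradient lower bounds, which deteriorate polynomially in $n$. Tikhomirov (2026) obtains a quadratic remainder for the population risk of deep leaky ReLU networks by averaging over Gaussian inputs. Lemma 5.2 allows arbitrary inputs and weights $\alpha$ that depend on the training run.

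### 5.2 Proof sketch of Theorem 3.4

Ignore depth and logarithms, take $q=0$, and set $\theta_t=\sqrt m(W^{(t)}-W^{(0)})$. Let $\alpha_i$ be the total weight that the updates have placed on example $i$.

Suppose that the trajectory so far is dominated at scale $\tau\approx R/\sqrt m$. The potential argument of Chen et al. (2021) gives $A\lesssim R^2$ and $\|\theta_t\|\lesssim R$, up to the accumulated linearization error. Since $\theta_t$ is approximately $\sum_i\alpha_iy_i\nabla g_0(x_i)$, we also get $G\lesssim R$. Lemma 5.2(c) bounds the accumulated error by
$$R^2\Big(\frac{R^2}{\kappa^2\phi\sqrt m}+\frac R{m^{1/4}}+\kappa\Big).$$
This is a small fraction of $R^2$ when $\kappa$ is small and $m\gg R^4\phi^{-2}$.

It remains to keep the whole trajectory in one envelope. Using past iterates as comparators, we bound its squared increments at every time scale. A dyadic decomposition then gives an envelope at a logarithmic cost and closes the induction.

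## 6 Conclusion

When conflicting examples are rare, GD and SGD on deep ReLU networks compete with the NTRF class at a width quartic in its radius. We prove no matching lower bound. Whether the exponent four can be lowered for separated classes remains open.

## A Proof of Main Theorems

We work on the event of Lemma 5.2, whose width condition follows from (3.1).

### A.1 Two lemmas on trajectories

Domination is monotone in $\tau$ and respects scaling. Suppose that finitely many sets are $\tau_a$-dominated. Their Minkowski sum is $\sum_a\tau_a$-dominated, by adding the vectors $r_l$. Their union is $(\sum_a\tau_a^2)^{1/2}$-dominated, by taking the coordinatewise root of the sum of squares.

The first lemma adapts the classical Rademacher–Menshov argument.

**Lemma A.1.** Let $\theta_0=0$, and suppose that $k^{-1}\sum_{s=0}^{t-k}\|\theta_{s+k}-\theta_s\|^2\le\zeta^2$ for all $1\le k\le t$. Then $\{\theta_0,\dots,\theta_t\}$ is $C\zeta\log(2t)$-dominated.

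*Proof.* Let $a_*=\lfloor\log_2t\rfloor$, and draw $o$ uniformly from $\{0,\dots,2^{a_*}-1\}$. For $0\le a\le a_*$, the intervals of level $a$ are the $[s,s+2^a]\subset[0,t]$ with $s\equiv o\pmod{2^a}$. Let $Z_a$ be the sum of $\|\theta_{s+2^a}-\theta_s\|^2$ over them. Then $\mathbb EZ_a\le\zeta^2$, so some $o$ satisfies $\sum_a\sqrt{Z_a}\le(a_*+1)\zeta$.

By Lemma 5.2(b) and the union rule, the increments of level $a$, together with zero, are $C\sqrt{Z_a}$-dominated. Each $[0,u]$ is tiled by the maximal intervals it contains, with at most two from each level. The Minkowski rule finishes the proof. ∎

We treat the two algorithms together. Put $B=\sqrt LR$, $\bar\eta=m\eta$ and $\theta=\sqrt m(W-W^{(0)})$. Write $f_\theta$ for the network, so that $\nabla_\theta f_\theta=\nabla g_W$, and let $F_\theta=f_0+\langle\nabla f_0,\theta\rangle$. Both algorithms have the form
$$\theta_{u+1}=\theta_u-\bar\eta\nabla_\theta\,\ell_u(f_{\theta})\big|_{\theta=\theta_u},\qquad\ell_u(f)=\sum_i\pi_{u,i}\,\ell(y_if(x_i)).$$
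The $\pi_u$ are probability vectors with $\sum_{u<T}\pi_{u,i}=T/n$, and $T=n$ for SGD. Let $P_t=\bar\eta\sum_{u\le t}\ell_u(f_{\theta_u})$.

**Lemma A.2.** Assume (3.1), $q_S(\phi)\le q$, $\epsilon_{\rm NTRF}\le\epsilon$, $\bar\eta\le c/L$, $\bar\eta T\epsilon\le2B^2$ and $\log(2T)\le C\bar\lambda$. Assume also that, for all $t<T$ and $1\le k\le T$, the bound $\max_{s\le t}\|\theta_s\|\le5B$ implies
$$\frac{\bar\eta}k\sum_{u\le t}\ \sum_{s=(u-k+1)_+}^{u}\ell_u(f_{\theta_s})\le4P_t+C\lambda^2B^2.\tag{A.1}$$
Then $\max_{t\le T}\|\theta_t\|\le5B$ and $P_{T-1}\le\frac47(1.08B^2+2\bar\eta T\epsilon)$.

*Proof.* Let $b=C_2\bar\lambda^2B$ for a large constant $C_2$. We show by induction that $\{\theta_0,\dots,\theta_t\}$ is $(b/2)$-dominated and lies in the ball of radius $5B$. This holds for $t=0$. Assume it for some $t<T$.

**Setup.** Choose $\theta^*$ attaining $\epsilon_{\rm NTRF}$, so that $\|\theta^*\|\le B$. Set
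$$\alpha_{u,i}=\bar\eta\pi_{u,i}|\ell'(y_if_{\theta_u}(x_i))|,\qquad\alpha_i=\sum_{u\le t}\alpha_{u,i}.$$
Since $|\ell'|\le\min\{1,\ell\}$, we have $A\le P_t$ and $\Gamma\le(\bar\eta T)^2q\le4B^4q/\epsilon^2$. Choose $V$ with $\|V\|=B$ and $\langle\sum_i\alpha_iy_i\nabla f_0(x_i),V\rangle=BG$.

By Lemma 5.2(b) and the union rule, some $b$-envelope $\mathcal K$ contains $\theta_0,\dots,\theta_t,\theta^*$ and $V$. Put
$$\bar e_i=\sqrt m\,e_i(m^{-1/2}\mathcal K),\qquad\mathcal E=\sum_i\alpha_i\bar e_i.$$
For $\theta\in\mathcal K$, integration along $[0,\theta]$ gives $|f_\theta(x_i)-F_\theta(x_i)|\le\bar e_i$. Hence, for $\theta,\theta'\in\mathcal K$ and $\tilde f\in\{f_{\theta'},F_{\theta'}\}$,
$$\big|\langle\nabla f_\theta(x_i),\theta-\theta'\rangle-f_\theta(x_i)+\tilde f(x_i)\big|\le4\bar e_i.$$
Condition (3.1) gives $5B/\sqrt m\le\tau_0$. By Lemma 5.2(a), the squared norm of the loss gradient at step $u\le t$ is at most $CL\,\ell_u(f_{\theta_u})$. Expanding the square and using convexity of $\ell$ and $\bar\eta\le c/L$, we obtain
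$$\|\theta_{u+1}-\theta'\|^2\le\|\theta_u-\theta'\|^2-\tfrac74\bar\eta\,\ell_u(f_{\theta_u})+2\bar\eta\,\ell_u(\tilde f)+8\sum_i\alpha_{u,i}\bar e_i.\tag{A.2}$$

**The accumulated error is small.** Sum (A.2) with $\theta'=\theta^*$ and $\tilde f=F_{\theta^*}$:
$$\|\theta_{t+1}-\theta^*\|^2+\tfrac74P_t\le B^2+2\bar\eta T\epsilon+8\mathcal E\le5B^2+8\mathcal E.\tag{A.3}$$
Thus $A\le P_t\le3B^2+5\mathcal E$ and $\|\theta_{t+1}\|\le4B+2\mathcal E/B$. Since $\theta_{t+1}=\sum_{u\le t}\sum_i\alpha_{u,i}y_i\nabla f_{\theta_u}(x_i)$, we also have
$$BG\le\langle\theta_{t+1},V\rangle+\mathcal E\le4B^2+3\mathcal E.$$

Let $\Xi=\phi^{-1}+B^2q/\epsilon^2$, so that (3.1) reads $\sqrt m\ge C\bar\lambda^{14}L^5B^2\Xi$. Take $\tau=b/\sqrt m$ and $\kappa=c_1\bar\lambda^{-4}(\phi\Xi)^{-1/2}\le1$. Then $m^{-1/2}\le\tau\le\kappa^2\phi\tau_0$, by (3.1) and $B\ge\sqrt L$. Lemma 5.2(c) gives
$$\mathcal E\le C\Big(\frac{C_2^2\bar\lambda^{14}L^5B^2\Xi}{c_1^2\sqrt m}+\frac{C_2\bar\lambda^4L^{3/2}B}{m^{1/4}}\Big)A+CC_2c_1(BG+B^2).$$
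Choose $c_1$ small in terms of $C_2$, and then the constant in (3.1) large. We get
$$\mathcal E\le10^{-3}(A+BG+B^2)\le10^{-3}(8B^2+8\mathcal E).$$
Therefore $\mathcal E\le B^2/100$, $\|\theta_{t+1}\|\le5B$ and $P_t\le4B^2$.

**The trajectory stays dominated.** For $s+k\le t+1$, sum (A.2) over $s\le u<s+k$ with $\theta'=\theta_s$ and $\tilde f=f_{\theta_s}$. Then sum over $s$. Each $u$ occurs at most $k$ times, so (A.1) gives
$$\frac1k\sum_{s=0}^{t+1-k}\|\theta_{s+k}-\theta_s\|^2\le8P_t+C\lambda^2B^2+8\mathcal E\le C\lambda^2B^2.$$
The last constant does not depend on $C_2$. By Lemma A.1, $\{\theta_0,\dots,\theta_{t+1}\}$ is $(b/2)$-dominated if $C_2$ is large enough. This closes the induction. The bound on $P_{T-1}$ follows from (A.3). ∎

### A.2 Proof of Theorem 3.4

For GD, $\ell_u$ does not depend on $u$, so the left side of (A.1) is at most $P_t$. Also $B^2\le\bar\eta T\epsilon\le2B^2$ and $T\le Cm/\epsilon$. Lemma A.2 gives the distance bound and $P_{T-1}/(\bar\eta T)\le1.76\epsilon$. The only event used is that of Lemma 5.2, which involves neither $R$ nor $\epsilon$. ∎

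### A.3 Proof of Theorem 3.5

Apply Lemma 5.2 conditionally on the sample. Let $\mathbb E_u$ denote expectation given the initialization and the first $u$ examples. Suppose that $X_u\in[0,H]$ is determined by these and example $u+1$. With probability at least $1-2\delta'$, for all $t$,
$$\sum_{u\le t}X_u\le2\sum_{u\le t}\mathbb E_uX_u+H\log\frac1{\delta'},\qquad\sum_{u\le t}\mathbb E_uX_u\le2\sum_{u\le t}X_u+2H\log\frac1{\delta'}.\tag{A.4}$$
Indeed, $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, and Ville's inequality applies to the resulting exponential supermartingales.

We verify (A.1). By Lemma 5.2(a), when $\|\theta\|\le5B$ the loss at every sample point is at most $H=C(\sqrt\lambda+\sqrt LB)$. Put
$$\bar\ell_u(\theta)=\min\{\ell_u(f_\theta),H\},\qquad\bar L(\theta)=\mathbb E_{\mathcal D}\min\{\ell(yf_\theta(x)),H\}.$$
For $X_u=k^{-1}\sum_{s=(u-k+1)_+}^u\bar\ell_u(\theta_s)$, we have $\sum_{u\le t}\mathbb E_uX_u\le\sum_{s\le t}\bar L(\theta_s)$. Apply the first inequality in (A.4) to this sequence for each $k\le n$, and the second to $\bar\ell_u(\theta_u)$. With probability at least $1-\delta/4$, for all $k$ and $t$,
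$$\bar\eta\sum_{u\le t}X_u\le4P_t+C\bar\eta H\lambda\le4P_t+C\lambda^2B^2.$$
The truncation is inactive when $\max_{s\le t}\|\theta_s\|\le5B$, so (A.1) holds.

Lemma A.2 and the choice of $\eta$ now give $n^{-1}\sum_{u<n}\ell_u(f_{\theta_u})\le1.76\epsilon+CL^2R^2/n$. The indicator of a mistake at step $u$ is at most $\ell_u(f_{\theta_u})/\log2$, and its conditional mean is $L^{0-1}_{\mathcal D}(W^{(u)})$. Apply (A.4) to these indicators with $\delta'=\delta/8$. Since $2\cdot1.76/\log2<6$, the theorem follows. This last step is the online-to-batch conversion used by Ji and Telgarsky (2020). ∎

## B Proof of Results in Section 4

### B.1 Proof of Proposition 4.2

Take $\phi=\min\{\phi_0,1/(4L)\}$ and $q=0$ in (3.1). ∎

### B.2 Proof of Proposition 4.4

(a) Let $R=(C\sqrt\lambda+\log(1/\epsilon))/\gamma$. By Lemma 5.2(a), the NTRF function with $V=RU/\sqrt m$ has margin at least $\log(1/\epsilon)$ on every example. Thus $\epsilon_{\rm NTRF}\le\epsilon$, and Proposition 4.2 applies.

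(b) We use Appendix C with $\phi=\phi_*$. Consider sample inputs with $\|x-x'\|<\phi_*$. By Lemma C.1(v), their normalized hidden representations stay within $2\phi_*$. Given the earlier layers, each neuron therefore has different signs at $x$ and $x'$ with probability at most $\phi_*$. By Chernoff bounds, with probability at least $1-\delta/2$, every such pair has at most $C\phi_*m$ sign differences per layer and satisfies $\|W_1^{(0)}(x'-x)\|\le2\phi_*$.

Set $\Delta_1=W_1^{(0)}(x'-x)x^\top$ and $\Delta_l=0$ for $l>1$. The network $W^{(0)}+\Delta$ has the same preactivations at $x$ as $W^{(0)}$ has at $x'$. The corresponding gradients differ only in the first layer, by at most $C\phi_*$. Apply Lemma C.3 with $\tau=2\phi_*$. The count of sign differences gives $X\le CL^2\tau\sqrt{\phi_*}$ in (C.3), so
$$\|\nabla g_0(x')-\nabla g_0(x)\|\le CL^{7/2}\phi_*+CL^2\sqrt{\lambda\phi_*}<2\gamma.$$
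Under Assumption 4.3, oppositely labeled inputs have gradients at least $2\gamma$ apart. Hence $x$ and $x'$ have the same label. ∎

### B.3 Proof of Proposition 4.6

Put $Z=R^2/(\delta\epsilon^2)$, $\phi=(4aL)^{-1}Z^{-1/(p+1)}$ and $q=(a\phi)^p/\delta$. Markov's inequality gives $q_S(\phi)\le q$ with probability at least $1-\delta$. Moreover,
$$LR^2q/\epsilon^2=L(4L)^{-p}Z^{1/(p+1)}\le1/\phi.$$
Substituting into (3.1) gives the claim. ∎

## C Proof of Technical Lemmas

This section proves Lemma 5.2. We assume $m\ge CL^2\lambda^2\phi^{-2}$, which implies $m\ge CL^4\lambda^2$. We write $W_l$ for $W_l^{(0)}$ and $u_l=h_l/\|h_l\|$.

For each choice of inputs, layers and scale, each estimate below fails with probability at most $e^{-C\lambda}$, where $C$ can be made as large as needed. There are polynomially many choices in $m$ and $n$. All estimates therefore hold together with probability at least $1-\delta/2$.

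We use the following **splitting rule**. If $\|w_I\|\le a\sqrt{|I|}+b$ for all $I$, then $w=w'+w''$ with $\|w'\|_\infty\le2a$ and $\|w''\|\le2b$. To see this, take $w''=w_I$ for $I=\{j:|w_j|>2a\}$ and note that $a\sqrt{|I|}\le\|w_I\|/2$.

### C.1 Estimates at initialization

The next lemma collects estimates of the kind introduced by Allen-Zhu et al. (2019).

**Lemma C.1.** The following hold at all sample inputs.

(i) $3/4\le\|h_l\|\le4/3$ for $l<L$, and $|f_{W^{(0)}}(x_i)|\le C\sqrt\lambda$.

(ii) $\|J_{l,k}\|\le C\sqrt L$, and each column of $J_{l,k}$ has norm at most $C$. The row vector $J_{L,k}$ has norm at most $C$ and entries at most $C\nu$ in absolute value.

(iii) For $k<l<L$ and every $v$, we can write $J_{l,k}v=w'+w''$ with $\|w'\|_\infty\le C\sqrt L\nu\|v\|$ and $\|w''\|\le C\sqrt L\nu\|v\|_1$.

(iv) For $l<L$ and $s\ge\lambda/m$, at most $Csm$ coordinates satisfy $|z_{l,j}|\le s/\sqrt m$. Consequently, $\|(z_l)_I\|\ge c(|I|/m)^{3/2}$ whenever $|I|\ge C\lambda$.

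(v) Let $d_l=\|u_l(x_i)-u_l(x_{i'})\|$. Then $d_l\le d_k+\phi/(8\sqrt\lambda)$ for $0\le k\le l<L$. If $d_0\ge\phi$, then $d_{L-2}\ge\phi/2$.

*Proof.* **(i) and (v).** Let $u,u'$ be unit vectors at angle $\vartheta$ and distance $t$. The arc-cosine formula (Cho and Saul, 2009) gives
$$\psi(t)^2:=\mathbb E\|\sigma(W_lu)-\sigma(W_lu')\|^2=t^2-\tfrac2\pi(\sin\vartheta-\vartheta\cos\vartheta).$$
The derivative in $\vartheta$ is $2(1-\vartheta/\pi)\sin\vartheta\ge0$, so $\psi$ is increasing. Since $0\le\sin\vartheta-\vartheta\cos\vartheta\le\vartheta^3/3$ and $\vartheta\le\pi t/2$, we have $t-t^2\le\psi(t)\le t$. Also $\mathbb E\|\sigma(W_lu)\|^2=1$.

Both norms are $O(m^{-1/2})$-Lipschitz functions of standard Gaussians, so they lie within $C\nu$ of their root mean squares. Conditioning layer by layer gives
$$\big|\|h_l\|/\|h_{l-1}\|-1\big|\le C\nu,\qquad|d_l-\psi(d_{l-1})|\le C\nu.$$
As $CL\nu\le\phi/(8\sqrt\lambda)$, the norm bounds and the upper bound in (v) follow. If $d_0\ge\phi$, induction gives $d_l\ge\phi-l(\phi^2+C\nu)\ge\phi/2$. Finally, $f_{W^{(0)}}(x_i)$ is conditionally $N(0,\|h_{L-1}\|^2)$.

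**(ii).** We use the sign symmetrization of Hanin and Nica (2020). Realize $W_l=\Sigma_l\hat W_l\Sigma_{l-1}$ for $l<L$. Here $\hat W_l$ has the law of $W_l$, $\Sigma_0$ is the identity, and the other $\Sigma_l$ are independent uniform diagonal sign matrices.

Given $\hat W$ and the earlier signs, the signs of $z_l$ are uniform; for a zero coordinate we use the sign in $\Sigma_l$. The resulting masks $\hat D_l$ thus have i.i.d. Bernoulli$(1/2)$ entries independent of $\hat W$. They equal $D_l$ almost surely on (i). Up to signs of rows and columns, $J_{l,k}$ then equals $\hat J=\hat W_l\hat D_{l-1}\cdots\hat D_{k+1}\hat W_{k+1}$.

For a fixed unit vector $v$, $\|\hat Jv\|^2$ has the law of $2\prod_aY_a$, with at most $L$ independent factors. Each $Y_a$ averages $m$ independent nonnegative variables with mean one and bounded subexponential norm. Since $\prod_aY_a\le\exp\sum_a(Y_a-1)$, Bernstein's inequality gives
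$$\mathbb P(\|\hat Jv\|^2>2e)\le e^{-cm/L}.$$
Split the columns into $O(L)$ blocks of size at most $c'm/L$. For small $c'$, a union bound over a $1/2$-net for each block shows that every block has norm at most $C$. This proves the claims for $l<L$.

For any $l$, write $J_{l,k}=W_lN$, where $N$ is the identity or $D_{l-1}J_{l-1,k}$. This matrix is independent of $W_l$. For $l=L$, the entries of $W_LN$ are conditionally Gaussian with variance at most $C/m$. Its norm has mean at most $C$ and Gaussian Lipschitz constant at most $C\sqrt{L/m}$. The remaining claims follow.

**(iii).** For fixed unit vectors $u,v$, the variable $u^\top W_lNv$ is conditionally Gaussian with variance at most $CL/m$. A union bound over at most $(9m)^{2s}$ pairs of net points shows that every $s\times s$ submatrix of $J_{l,k}$ has norm at most $C\sqrt{Ls}\,\nu$.

Given $I$ of size $s$, sort the coordinates of $v$ by magnitude into blocks of size $s$. The sum of the block norms is at most $\|v\|+\|v\|_1/\sqrt s$. Hence
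$$\|(J_{l,k}v)_I\|\le C\sqrt L\nu\big(\sqrt{|I|}\,\|v\|+\|v\|_1\big),$$
and the splitting rule applies.

**(iv).** Given the earlier layers, the events $|z_{l,j}|\le s/\sqrt m$ are independent and have probability at most $s$. Chernoff's bound at dyadic values of $s$ gives the first claim. For the second, take $s=|I|/(2Cm)$, so that at least half the coordinates in $I$ exceed $s/\sqrt m$ in absolute value. ∎

**Lemma C.2.** Every singleton $\{V\}$ is $C\|V\|$-dominated.

*Proof.* Fix $l<L$, condition on the earlier layers, and let $w_j$ be row $j$ of $W_l$. We have
$$\Lambda_{l,j}(x_i;V)=(V_lh_{l-1}(x_i))_j+\langle w_j,\mathcal T_iV\rangle,\qquad\mathcal T_iV=D_{l-1}(x_i)\Lambda_{l-1}(x_i;V),$$
with $\mathcal T_i=0$ if $l=1$. For every $i$, the first term is at most twice the norm of row $j$ of $V_l$. By Lemma C.1(i) and (ii), $\mathcal T_i$ has operator norm at most $CL$ and squared Hilbert–Schmidt norm at most $CLm$.

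Fix a set $I$ of $s$ neurons, a map $\iota:I\to\{1,\dots,n\}$ and a unit vector $a\in\mathbb R^I$. The variable $\|\sum_{j\in I}a_j\mathcal T_{\iota(j)}^\top w_j\|$ has mean at most $C\sqrt L$ and Gaussian Lipschitz constant at most $CL/\sqrt m$. It exceeds $C(\sqrt L+L\nu\sqrt s)$ with probability at most $e^{-Cs\lambda}$.

There are at most $(5mn)^s$ choices of $I$, $\iota$ and $a$ in a $1/2$-net. Thus, for all $I$ and $V$,
$$\Big(\sum_{j\in I}\max_i\langle w_j,\mathcal T_iV\rangle^2\Big)^{1/2}\le C\big(\sqrt L+L\nu\sqrt{|I|}\big)\|V\|.$$
The splitting rule gives the required envelope. ∎

### C.2 Perturbations at one input

Fix a sample input $x$ and let $\|\Delta\|,\|V\|\le\tau\le\tau_0$. Primes refer to the weights $W'=W^{(0)}+\Delta$. Let $\Phi_l$ be the set of neurons at which $D'_l$ and $D_l$ differ. We treat two sequences together:

- the *difference sequence* $v_l=z'_l-z_l$, for which we put $U=\Delta$;
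- the *derivative sequence*, in which $v_l$ is the chain-rule derivative of $z'_l$ in direction $V$, for which we put $U=V$.

Let $k_0=\lfloor c_0m/(L^3\lambda)\rfloor$ for a small constant $c_0$. The constants in $\tau_0$ and in the width condition are chosen after $c_0$ and the constant $C_1$ below. In particular, $k_0\ge C\lambda$.

**Lemma C.3.** For both sequences, $|\Phi_l|\le k_0$ and $\|(v_l)_{\Phi_l}\|\le CL\tau$ for $l<L$. For $l\le L$,
$$v_l=\Lambda_l(x;U)+\varrho_l+\sum_{k<l}J_{l,k}\tilde v_k,\qquad\|\varrho_l\|\le CL^{7/2}\tau^2,\tag{C.1}$$
where $\tilde v_k$ is supported on $\Phi_k$ and $|\tilde v_k|\le|v_k|$ coordinatewise.

*Proof.* Both sequences satisfy $v_l=U_l\hat h_{l-1}+(W_l+\Delta_l)\tilde D_{l-1}v_{l-1}$ with $v_0=0$. For differences, $\hat h=h$ and $\tilde D$ holds the secant slopes of $\sigma$. For derivatives, $\hat h=h'$ and $\tilde D=D'$. In both cases $\tilde D_k$ has entries in $[0,1]$ and can be taken equal to $D_k$ outside $\Phi_k$. With $\tilde v_k=(\tilde D_k-D_k)v_k$, unrolling gives
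$$v_l=\sum_{k\le l}M_{l,k}\big(U_k\hat h_{k-1}+\Delta_k\tilde D_{k-1}v_{k-1}\big)+\sum_{k<l}J_{l,k}\tilde v_k.\tag{C.2}$$

Fix $l<L$, and suppose that $|\Phi_k|\le k_0$ and $\|\hat h_k\|\le2$ for $k<l$. Put
$$a=\max_{k\le l}\|v_k\|,\qquad a'=\max_{k\le l}\ \max_{|I|\le k_0}\|(v_k)_I\|.$$
The first sum in (C.2) has norm at most $CL\tau(1+a)$. By Lemma C.1(iii), every $k_0\times k_0$ submatrix of a hidden-layer $J$ has norm at most $C\sqrt{Lk_0}\,\nu\le1/(2L)$. Applying (C.2) at all layers up to $l$ gives
$$a'\le CL\tau(1+a)+a'/2,\qquad a\le CL\tau(1+a)+CL^{3/2}a'.$$
Since $\tau\le\tau_0$, it follows that $a\le CL^{5/2}\tau\le1/2$ and $a'\le CL\tau$.

Apply this first to the difference sequence. On $\Phi_l$ we have $|z_{l,j}|\le|v_{l,j}|$. If $|\Phi_l|>k_0$, Lemma C.1(iv) would give $c(k_0/m)^{3/2}\le CL\tau$, contradicting $\tau\le\tau_0$. By induction, every hidden layer satisfies $|\Phi_l|\le k_0$ and $\|h'_l-h_l\|\le CL^{5/2}\tau\le1/2$.

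The bounds on $a$ and $a'$ therefore hold for the derivative sequence too. Finally, the first sum in (C.2) differs from $\Lambda_l(x;U)$ by at most $CL\tau\cdot L^{5/2}\tau$. ∎

Put $X=m^{-1/2}\sum_{l<L}\|(v_l)_{\Phi_l}\|_1$. For the derivative sequence, (C.1) at $l=L$ and Lemma C.1(ii) give
$$\big|\langle\nabla g_{W'}(x)-\nabla g_0(x),V\rangle\big|\le CL^{7/2}\tau^2+C\sqrt\lambda\,X.\tag{C.3}$$
The next lemma bounds $X$ using only the envelope and the initial preactivations.

**Lemma C.4.** Let $\mathcal K$ be a $\tau$-envelope with vectors $r_l$, where $m^{-1/2}\le\tau\le\tau_0$. For a large constant $C_1$, put
$$s_0=C_1L^{5/2}\sqrt\lambda\,\tau,\qquad E_l(i)=\{j:|z_{l,j}(x_i)|\le r_{l,j}+2s_0/\sqrt m\}.$$
Then
$$e_i(\mathcal K)\le C\sqrt\lambda\,(Y_i+Ls_0^2),\qquad\text{where }Y_i=m^{-1/2}\sum_{l<L}\sum_{j\in E_l(i)}r_{l,j}.$$

*Proof.* Take $\Delta,V\in\mathcal K$, write $E_l=E_l(i)$, and let $X$ be the larger of its values for the two sequences. Apply Lemma C.1(iii) to each term $J_{l,k}\tilde v_k$ in (C.1). The parts $w'$ contribute at most $CL^{5/2}\nu\tau$ to each coordinate. Hence, for each sequence and each $l<L$, there is a vector $\xi_l$ with
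$$|v_{l,j}|\le r_{l,j}+s_0/\sqrt m+|\xi_{l,j}|,\qquad\|\xi_l\|\le\beta:=C(\sqrt{L\lambda}\,X+L^{7/2}\tau^2).$$

If $j\in\Phi_l\setminus E_l$, the difference sequence must have $|\xi_{l,j}|\ge s_0/\sqrt m$. Thus $|\Phi_l\setminus E_l|\le m\beta^2/s_0^2$. For either sequence, Cauchy–Schwarz and Lemma C.3 give
$$m^{-1/2}\|(v_l)_{\Phi_l\setminus E_l}\|_1\le CL\tau\beta/s_0,$$
$$m^{-1/2}\|(v_l)_{\Phi_l\cap E_l}\|_1\le m^{-1/2}\sum_{j\in E_l}r_{l,j}+\frac{s_0|E_l|}m+\beta\sqrt{k_0/m}.$$
A neuron in $E_l$ has either $r_{l,j}\ge s_0/\sqrt m$ or $|z_{l,j}|\le3s_0/\sqrt m$. By Lemma C.1(iv),
$$s_0|E_l|/m\le m^{-1/2}\sum_{j\in E_l}r_{l,j}+Cs_0^2.$$
Summing over layers yields
$$X\le2Y_i+CLs_0^2+\Big(\frac C{C_1}+\sqrt{c_0}\Big)\frac\beta{\sqrt{L\lambda}}.$$
The constants $C$ here do not depend on $C_1$ or $c_0$. For large $C_1$ and small $c_0$, the last term is at most $X/2+L^3\tau^2$. So $X\le4Y_i+CLs_0^2$, and (C.3) finishes the proof. ∎

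### C.3 Averaging over inputs

We need to bound the total weight of the inputs that lie near one neuron's threshold. We split a smoothed indicator of this event into low and high frequencies.

Put $N=\lceil4\lambda/\phi^2\rceil$ and $K=\sqrt{8N\lambda}\le C\lambda/\phi$. For $\xi\sim N(0,s^{-2})$, define
$$\chi_s(z)=\mathbb E\big[\cos(\xi z)\mathbf 1\{|\xi|>K\}\big].$$
Since $\mathbb E\cos(\xi z)=e^{-z^2/(2s^2)}$ and $\mathbb P(|\xi|\le K)\le Ks$,
$$\mathbf 1\{|z|\le s\}\le2e^{-z^2/(2s^2)}\le2\big(Ks+\chi_s(z)\big).\tag{C.4}$$
Let $\omega_{l,j}$ be row $j$ of $\sqrt{m/2}\,W_l$, which is a standard Gaussian vector. Put
$$H_{l,j}(s)=\sum_i\alpha_i\,\chi_s\big(\langle\omega_{l,j},u_{l-1}(x_i)\rangle\big).$$

**Lemma C.5.** For all probability vectors $\alpha$, all $l<L$ and all dyadic $s\in[1/m,1]$,
$$\frac1m\sum_jH_{l,j}(s)^2\le Cs\Big(\frac{\sqrt\lambda}\phi(G^2+\nu)+\Gamma\Big)+C\nu.$$

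*Proof.* We compare both sides with the weight of nearby pairs,
$$Q=\sum_{i,i'}\alpha_i\alpha_{i'}\mathbf 1\big\{\|u_{L-2}(x_i)-u_{L-2}(x_{i'})\|\le N^{-1/2}\big\}.$$

**High frequencies are controlled by $Q$.** Let $Z,Z'$ be standard Gaussians with correlation $\rho$, and let $\xi'$ be an independent copy of $\xi$. By symmetry of $\xi$ and the Gaussian characteristic function,
$$\mathbb E\chi_s(Z)\chi_s(Z')=\mathbb E\Big[\mathbf 1\{|\xi|,|\xi'|>K\}\,e^{-(\xi^2+\xi'^2+2\rho\xi\xi')/2}\Big].$$
On this event, $\xi^2+\xi'^2+2\rho\xi\xi'\ge(|\xi|-|\xi'|)^2+2(1-|\rho|)K^2$. The density of $|\xi|$ is at most $2s/\sqrt{2\pi}$. So the expectation is at most $2se^{-K^2(1-|\rho|)}$.

Let $\mathsf k(u,u')=e^{-K^2\|u-u'\|^2/2}$ and $u^i=u_{l-1}(x_i)$. For $\rho=\langle u^i,u^{i'}\rangle$, we have $e^{-K^2(1-|\rho|)}\le\mathsf k(u^i,u^{i'})+\mathsf k(u^i,-u^{i'})$. The kernel $\mathsf k$ is positive semidefinite and is unchanged when both arguments are negated. Cauchy–Schwarz therefore gives the first inequality in
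$$\sum_{i,i'}\alpha_i\alpha_{i'}\mathsf k(u^i,-u^{i'})\le\sum_{i,i'}\alpha_i\alpha_{i'}\mathsf k(u^i,u^{i'})\le Q+e^{-\lambda}.$$
For the second, pairs with $\|u^i-u^{i'}\|\le1/(2\sqrt N)$ are counted in $Q$ by Lemma C.1(v), and all other pairs have $\mathsf k\le e^{-\lambda}$.

Condition on the layers below $l$. Since $|\chi_s|\le1$, Hoeffding's inequality shows that, for each pair $(i,i')$, the average over $j$ of the product of the two $\chi_s$ values is within $C\nu$ of its mean. This event does not involve $\alpha$. Summing over pairs gives
$$\frac1m\sum_jH_{l,j}(s)^2\le4sQ+C\nu.\tag{C.5}$$

**$Q$ is controlled by the gradient.** Put $\rho_{ii'}=\langle u_{L-2}(x_i),u_{L-2}(x_{i'})\rangle$ and $\beta_i=\alpha_i\|h_{L-2}(x_i)\|$. Since $L\ge3$, we have $\rho_{ii'}\in[0,1]$. The inner product of the gradients with respect to $W_{L-1}$ at $x_i$ and $x_{i'}$ is
$$\langle h_{L-2}(x_i),h_{L-2}(x_{i'})\rangle\sum_jW_{L,j}^2\,\mathbf 1\{z_{L-1,j}(x_i)>0,\ z_{L-1,j}(x_{i'})>0\}.$$
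By Bernstein's inequality, the last sum is within $C\nu$ of $\frac14+\frac1{2\pi}\arcsin\rho_{ii'}$. We use the expansion
$$\rho\arcsin\rho=\sum_{k\ge1}b_k\rho^{2k},\qquad b_k=\binom{2k-2}{k-1}\frac{4^{1-k}}{2k-1}\ge ck^{-3/2}.$$
Entrywise powers of a Gram matrix are positive semidefinite, so we may discard the linear term and any terms of the series:
$$G^2+C\nu\ge\frac1{2\pi}\sum_{k=N}^{2N}b_kZ_k,\qquad Z_k=\sum_{i,i'}\beta_i\beta_{i'}y_iy_{i'}\rho_{ii'}^{2k}\ge0.$$
Let $N\le k\le2N$. A pair counted in $Q$ has $\rho_{ii'}^{2k}\ge(1-\frac1{2N})^{4N}\ge1/16$. An oppositely labeled pair that is not a conflict has $\rho_{ii'}\le1-\phi^2/8$ by Lemma C.1(v), and hence $\rho_{ii'}^{2k}\le e^{-\lambda}$. Writing $y_iy_{i'}=1-2\cdot\mathbf 1\{y_i\ne y_{i'}\}$ gives
$$Z_k\ge cQ-C(\Gamma+e^{-\lambda}).$$
Since $\sum_{k=N}^{2N}b_k\ge cN^{-1/2}$, we conclude that $Q\le C\sqrt N(G^2+\nu)+C\Gamma$. Substitute this into (C.5). ∎

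### C.4 Proof of Lemma 5.2

**(a).** Lemma C.1 gives the output bound and $\|\nabla g_0(x_i)\|\le C\sqrt L$. Take $\tau=\tau_0$ in (C.3). By Lemma C.3, $X\le CL^2\tau\sqrt{k_0/m}$, so the right side of (C.3) is at most $C\sqrt L\tau$ for all $\|V\|\le\tau$. This gives the gradient bound.

**(b).** This is Lemma C.2.

**(c).** Both sides are homogeneous in $\alpha$, so assume $A=1$. Put $\mu_{l,j}=\sum_i\alpha_i\mathbf 1\{j\in E_l(i)\}$. By Cauchy–Schwarz,
$$\sum_i\alpha_iY_i\le L^{3/2}\tau\,\max_{l<L}\Big(\frac1m\sum_j\mu_{l,j}^2\Big)^{1/2}.\tag{C.6}$$

Fix $l$ and let $s_*=\kappa^2\phi/L^3$. The upper bound on $\tau$ gives $s_0\le s_*$. At most a fraction $L\tau^2/s_*^2$ of the neurons have $\sqrt m\,r_{l,j}>s_*$. For these we use $\mu_{l,j}\le1$.

For each other neuron, round $\sqrt m\,r_{l,j}+2s_0$ up to a dyadic number $s_j$. Then
$$1/m\le s_j\le6s_*\le1,\qquad \frac1m\sum_js_j^2\le C(L\tau^2+s_0^2)\le Cs_0^2.$$
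Lemma C.1(i) gives $|\langle\omega_{l,j},u_{l-1}(x_i)\rangle|\le\sqrt m\,|z_{l,j}(x_i)|$. By (C.4), it follows that
$$\mu_{l,j}\le2\big(Ks_j+|H_{l,j}(s_j)|\big).$$
Bound $H_{l,j}(s_j)^2$ by the sum of $H_{l,j}(s)^2$ over all dyadic $s\in[1/m,6s_*]$. There are $O(\lambda)$ such values, and their sum is at most $12s_*$. Lemma C.5 and $s_*\le\phi$ give
$$\frac1m\sum_j\mu_{l,j}^2\le\frac{L\tau^2}{s_*^2}+CK^2s_0^2+Cs_*\Big(\frac{\sqrt\lambda}\phi G^2+\Gamma\Big)+C\lambda\nu.$$
Substituting the values of $s_*$, $s_0$, $K$ and $\nu$ yields
$$\Big(\frac1m\sum_j\mu_{l,j}^2\Big)^{1/2}\le C\lambda^{3/2}\Big[\frac{L^{7/2}\tau}{\kappa^2\phi}+m^{-1/4}+\frac\kappa{L^{3/2}}\big(G+\sqrt{\phi\Gamma}\big)\Big].$$
Combine this with (C.6) and Lemma C.4. The remaining term satisfies $\sqrt\lambda\,Ls_0^2\le C\lambda^{3/2}L^5\tau^2/\phi$, because $\phi\le1/L$. This proves (c). ∎
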